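# SHARP LIMITS TO BAYESIAN BOOTSTRAP COVERAGE OF MOMENTS FOR FREUD AND EXPONENTIAL LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian Bootstrap density of the first $s$ moments is a multivariate B-spline supported by a random polytope. Let the sample come from the exponential law or from a Freud law (a regular symmetric log-concave law with tail exponent greater than one, such as the normal). It is shown that, with probability tending to one as $s\to\infty$, the polytope captures the true moments at the very first sample size at which the sample range can carry a distribution with those moments. This sample size is $e^{(\kappa+o_P(1))s}$ for an explicit $\kappa$. Its limit law is found, and for Freud laws it depends on the parity of $s$.

For the same laws, the exact highest posterior density regions have asymptotically nominal coverage if $\limsup s/\log n<1/(2\kappa)$, and coverage tending to zero if $\liminf s/\log n>1/(2\kappa)$.

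*Key words and phrases.* Bayesian bootstrap, multivariate B-splines, random convex hulls, positive quadrature, Freud weights.

*AMS subject classifications.* Primary 62G20; secondary 60D05, 42C05, 65D32.

## 1 Introduction

A default posterior distribution should at least not rule out the true value of the parameter. For the Bayesian Bootstrap (BB) of Rubin (1981) this is a real restriction, since the posterior is concentrated on laws supported by the observations.

Let $Y_1,Y_2,\ldots$ be independent with law $F$, let $\mathbf x_i=(Y_i,\ldots,Y_i^s)'$ and let $\boldsymbol\mu_0=E\mathbf x_1$. The BB law of the first $s$ moments is that of $\sum_{i\le n}\Pi_i\mathbf x_i$, where $(\Pi_1,\ldots,\Pi_n)$ is uniform on the simplex. Gasparini (1994) identifies its density as the multivariate B-spline with knots $\mathbf x_1,\ldots,\mathbf x_n$ and proposes it as a source of highest posterior density (HPD) regions. For normal and exponential samples he also draws its support, the convex hull of the knots. The present paper asks when that support contains $\boldsymbol\mu_0$, and for how many moments the HPD regions can be trusted.

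Let $N_s$ be the first $n$ for which the convex hull contains $\boldsymbol\mu_0$. The same event limits the coverage of empirical likelihood (Tsao, 2004), and it has been studied in numerical integration. Hayakawa, Lyons and Oberhauser (2023) place the median of $N_s$ between $1/(2\alpha)$ and $\lceil 3s/\alpha\rceil$, where $\alpha$ is the halfspace depth of $\boldsymbol\mu_0$. For normal data, Hayakawa, Oberhauser and Lyons (2023, Corollary 4) obtain the explicit upper bound $17(1+18\cdot 8^{s-1})s$. Related constructions of positive formulae on random nodes are given by Migliorati and Nobile (2022) and Neumayer, Schäfer and Ullrich (2026).

Here the limit law of $N_s$ as $s\to\infty$ is obtained for the exponential law and for all the Freud laws of Definition 2. For normal data the result reads

$$
\frac{N_s}{\sqrt{4\pi s}\,\exp(s+2-c_0s^{1/3})}\ \Rightarrow\
\begin{cases}\max(E_1,E_2), & s\text{ odd},\\[3pt]
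\sqrt{E_1E_2}\,\exp\sqrt{1+\tfrac14\log^2(E_1/E_2)}, & s\text{ even}.\end{cases}\tag{1}
$$

The variables $E_1,E_2$ are independent standard exponentials, and $c_0=3.7115\ldots$ is $2^{2/3}$ times the modulus of the first zero of the Airy function.

Behind (1) is a hitting time theorem. Before the sample can be reweighted to have the true moments, its range must be wide enough to carry some law with those moments. For the laws considered, this necessary condition is also sufficient at the first time it holds, with probability tending to one.

For fixed $s$, asymptotic normality of the BB is due to Lo (1987) and Gasparini (1994); see Ray and van der Vaart (2021) for classes of functions. For growing $s$, Kagan and Nagaev (2001) study the simultaneous consistency of raw sample moments and find the order $\log n/\log\log n$. HPD regions are affinely equivariant and behave differently. For the laws above they are valid, to first order, for exactly half as many moments as the support can reach. With normal data the two thresholds are $\frac12\log n$ and $\log n$. With exponential data they are $\frac14\log n$ and $\frac12\log n$.

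Section 2 relates the support to quadrature formulae and shows how to move a formula onto the sample. Section 3 contains the required facts on orthogonal polynomials. Section 4 gives the hitting time theorem and the limit laws. Section 5 treats HPD regions.

## 2 The support of the B-spline and quadrature formulae

Throughout, $F$ has a density $f$ and moments of all orders, $\bar F(y)=P(Y_1>y)$, and $Y_{(1)},Y_{(n)}$ are the extremes of the first $n$ observations. The letters $c,C$ denote positive constants that may change from line to line. A set *carries* given moments if some probability measure concentrated on it has those moments.

**Definition 1** *$N_s$ is the least $n$ such that $\{Y_1,\ldots,Y_n\}$ carries the first $s$ moments of $F$. $N_s^*$ is the least $n$ such that the interval $[Y_{(1)},Y_{(n)}]$ carries them.*

Clearly $N_s^*\le N_s$. Let $p_0,p_1,\ldots$ be the orthonormal polynomials of $F$, with positive leading coefficients. Let $z_m$ be the largest zero of $p_m$ and let $b_m=\int yp_mp_{m-1}\,dF$. The Christoffel–Darboux formula is

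$$
K(x,y):=\sum_{k<m}p_k(x)p_k(y)=b_m\frac{p_m(x)p_{m-1}(y)-p_{m-1}(x)p_m(y)}{x-y}.\tag{2}
$$

**Theorem 1** (see Akhiezer, 1965, Chapter 1) *For real $r$, the polynomial $p_m-rp_{m-1}$ has real zeros $\xi_1<\cdots<\xi_m$. The measure $\nu_r$ with masses $1/K(\xi_i,\xi_i)$ at these nodes has the same moments as $F$ up to order $2m-2$, and up to order $2m-1$ if $r=0$.*

For any probability measure $\nu=\sum_{i=1}^m w_i\delta_{\xi_i}$ with $\xi_1<\cdots<\xi_m$ and $w_i>0$, write

$$
\omega(y)=\prod_{i=1}^m(y-\xi_i),\qquad W_i=w_i\,\omega'(\xi_i)^2 .
$$

Let $\varphi$ be the continuous argument of $p_{m-1}+\mathrm ip_m$ with $\varphi(z_m)=0$. By (2), $K(x,x)=b_m(p_m^2+p_{m-1}^2)\varphi'$, so $\varphi$ is strictly increasing. The nodes of $\nu_r$ solve $\varphi(\xi_i)=\arctan r-(m-i)\pi$. At a node, the derivative of $p_m-rp_{m-1}$ equals $(1+r^2)p_{m-1}\varphi'$. Therefore, for $\nu_r$,

$$
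W_i/W_j=\varphi'(\xi_i)/\varphi'(\xi_j).\tag{3}
$$

The first lemma is a case of the classical separation theorem of Chebyshev, Markov and Stieltjes (Karlin and Studden, 1966).

**Lemma 1** *Let $m\ge2$ and let $\xi_i$ be the nodes of $\nu_r$. The interval $(\xi_1,\xi_m)$ does not carry the first $2m-2$ moments of $F$. If $r=0$, neither $(-\infty,\xi_m)$ nor $(\xi_1,\infty)$ carries the first $2m-1$.*

**Proof.** Consider respectively the polynomials $\omega^2/\{(y-\xi_1)(\xi_m-y)\}$, $\omega^2/(\xi_m-y)$ and $\omega^2/(y-\xi_1)$. Each has $F$-mean zero by Theorem 1 and is nonnegative on the interval in question. A measure on that interval with the stated moments would thus be concentrated on at most $m-1$ nodes. It would give mean zero to the square of a nonzero polynomial of degree at most $m-1$, which $F$ does not. ∎

In the other direction, each node will be replaced by two observations, one on either side of it. They must be close to the node, but not too close.

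**Lemma 2** *Let $\nu=\sum w_i\delta_{\xi_i}$ and $u_i<\xi_i<v_i$. Put $\ell_i=v_i-u_i$ and $e_i=\min(\xi_i-u_i,v_i-\xi_i)$. Suppose that, for every $k$,*

$$
\sum_{i\ne k}\frac{\ell_i}{|\xi_i-\xi_k|}\le\frac1{10},\qquad
\sum_{i\ne k}\frac{W_i\ell_i^2}{|\xi_i-\xi_k|}\le W_ke_k.\tag{4}
$$

*Then $\{u_1,v_1,\ldots,u_m,v_m\}$ carries the first $2m-1$ moments of $\nu$.*

**Proof.** By the first condition the intervals $[u_i,v_i]$ are disjoint. Let $\Omega(y)=\prod(y-u_i)(y-v_i)$. By Lagrange interpolation, the moments of $\nu$ of orders $0,\ldots,2m-1$ are reproduced by giving each zero $y$ of $\Omega$ the weight

$$
\frac1{\Omega'(y)}\sum_i\frac{w_i\Omega(\xi_i)}{\xi_i-y}
=\frac1{\Omega'(y)}\sum_i\frac{\theta_iW_i(\xi_i-u_i)(v_i-\xi_i)}{y-\xi_i},
\qquad
\theta_i=\prod_{j\ne i}\frac{(\xi_i-u_j)(\xi_i-v_j)}{(\xi_i-\xi_j)^2}.
$$

The first condition gives $0.9\le\theta_i\le e^{0.1}$.

Let $y\in\{u_k,v_k\}$. Since $\Omega'(u_k)<0<\Omega'(v_k)$, the $k$-th term of the sum has the sign of $\Omega'(y)$. Its modulus is at least $0.9W_ke_k$. For $i\ne k$ we have $|y-\xi_i|\ge0.9|\xi_k-\xi_i|$, so the $i$-th term has modulus at most $W_i\ell_i^2/(3|\xi_i-\xi_k|)$. By the second condition, the weight is positive. ∎

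**Lemma 3** *Consider a sequence of measures $\nu=\sum_{i=1}^mw_i\delta_{\xi_i}$ with $m\ge3$, of lengths $h>0$ and of finite random sets $\mathcal X$, such that*

*(a) $W_i\le CW_j$ and $\xi_{i+1}-\xi_i\ge ch$ for all $i,j$;*

*(b) $(\xi_2-\xi_1)/h\to\infty$ and $(\xi_m-\xi_{m-1})/h\to\infty$;*

*(c) each subinterval of $[\xi_1,\xi_m]$ of length $\ell h$, $\ell\le1$, at distance $dh$ from $\{\xi_1,\xi_m\}$, misses $\mathcal X$ with probability at most $\exp(-c\ell^2e^{cd})$.*

*Fix $L>1$. With probability tending to one, $\mathcal X\cup\{u,v\}$ carries the first $2m-1$ moments of $\nu$ for all $u,v$ such that $\xi_1-u$ and $v-\xi_m$ belong to $[h/L,Lh]$.*

**Proof.** By scaling, take $h=1$. For $1<i<m$ let $d_i=\min(\xi_i-\xi_1,\xi_m-\xi_i)$. By (b), $d_*=\min d_i\to\infty$.

For these $i$, choose $u_i,v_i\in\mathcal X$ on the two sides of $\xi_i$, at distances between $d_i^{-3/4}$ and $2d_i^{-3/4}$ from it. By (c) this fails with probability at most $2\sum_i\exp(-cd_i^{-3/2}e^{cd_i})$. The sum tends to zero, because by (a) a unit interval contains a bounded number of the $d_i$.

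Put $u_1=u$ and $v_m=v$. Choose $v_1,u_m\in\mathcal X$ with $v_1-\xi_1$ and $\xi_m-u_m$ in $[L',L'+1]$. This fails with probability at most $2\exp(-ce^{cL'})$, which is arbitrarily small for a large fixed $L'$.

It remains to check (4). The lengths $\ell_1,\ell_m$ are bounded, and $\sum_{1<i<m}\ell_i^2\le Cd_*^{-1/2}$. By (a) and the Cauchy–Schwarz inequality, the first sum in (4) is at most $Cd_*^{-1/4}+C/d_*\to0$.

For the second condition it is enough, by (a), that $\Sigma_k:=\sum_{i\ne k}\ell_i^2/|\xi_i-\xi_k|$ be $o(e_k)$ uniformly in $k$. If $k=1$ or $k=m$, then $\Sigma_k\le C/d_*$ and $e_k\ge1/L$. Otherwise, the nodes farther than $d_k/2$ from $\xi_k$ contribute at most $C/d_k$. The remaining nodes have $d_i\ge d_k/2$ and contribute at most $Cd_k^{-3/2}\log d_k$. Thus $\Sigma_k\le C/d_k$, whereas $e_k\ge d_k^{-3/4}$. Lemma 2 applies. ∎

## 3 Orthogonal polynomials of Freud laws

**Definition 2** *$F$ is a Freud law with exponent $\beta>1$ if $f=e^{-Q}$, where $Q$ is even, $Q\in\mathcal C^1(\mathbb R)\cap\mathcal C^2(0,\infty)$, $Q'>0$ on $(0,\infty)$, and the ratio $yQ''(y)/Q'(y)$ lies between two positive constants on $(0,\infty)$ and tends to $\beta-1$ as $y\to\infty$. For such a law,*

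$$
\kappa:=\int_0^{\pi/2}\sin^{\beta-1}\theta\,d\theta=\frac{\sqrt\pi\,\Gamma(\beta/2)}{2\,\Gamma((\beta+1)/2)}.
$$

The class includes the normal law, for which $\kappa=1$, and all densities proportional to $\exp(-|y|^\beta)$ with $\beta>1$. It also includes those for which $Q-Q(0)$ is an even polynomial with nonnegative coefficients.

In general $Q$ is convex, and $Q,Q',Q''$ are regularly varying with indices $\beta,\beta-1,\beta-2$. Since $Q''/Q'^2\to0$, as $y\to\infty$ we have

$$
\bar F(y)\sim f(y)/Q'(y),\qquad \bar F\big(y+u/Q'(y)\big)/\bar F(y)\to e^{-u},\tag{5}
$$

locally uniformly in $u$.

**Theorem 2** (see Levin and Lubinsky, 2001, Chapter 1) *For a Freud law, define $a_m>0$ by $\pi m=\int_0^1a_mt\,Q'(a_mt)(1-t^2)^{-1/2}dt$. Then $b_m/a_m\to1/2$, $z_m/a_m\to1$, and $p_m^2f\le C/a_m$ on $[-a_m/2,a_m/2]$.*

The first assertion is Freud's conjecture, originally proved by Lubinsky, Mhaskar and Saff (1988) under slightly different hypotheses. Regular variation and the identity $\beta\kappa\int_0^{\pi/2}\sin^\beta\theta\,d\theta=\pi/2$ give

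$$
Q(z_m)\sim2\kappa m.\tag{6}
$$

In particular $b_{m+j}/z_m\to1/2$ for each fixed $j$. Let $\rho$ be the arcsine law on $[-1,1]$. For polynomials $G$, the recurrence $yp_k=b_{k+1}p_{k+1}+b_kp_{k-1}$ then yields

$$
\int G(y/z_m)\,p_m^2\,dF\to\int G\,d\rho,\qquad
\int G(y/z_m)\,p_mp_{m-1}\,dF\to\int tG(t)\,\rho(dt).\tag{7}
$$

By the method of moments, applied also to $(p_m\pm p_{m-1})^2dF$, (7) extends to continuous $G$ of polynomial growth. It is uniform over locally equicontinuous families with a common polynomial bound.

In the rest of this section $F$ is a Freud law, $z=z_m$ and $h=1/Q'(z)$.

**Lemma 4** *There is a positive continuous function $\Lambda$ on $[-2,2]$, with $\Lambda(1)=1/(2\kappa)$, such that as $m\to\infty$*

$$
h\varphi'(x)=\Lambda(x/z)\{1-(x/z)\sin2\varphi(x)\}+o(1)\tag{8}
$$

*uniformly for $|x|\le2z$.*

**Proof.** We start from the known ladder relations (see Chen and Ismail, 1997), whose derivation is short. Put

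$$
\bar Q(x,y)=\frac{Q'(x)-Q'(y)}{x-y},\qquad A_{jk}(x)=b_m\int\bar Q(x,y)\,p_{m-j}(y)p_{m-k}(y)\,F(dy).
$$

For $j=m-1$ and $j=m$, integration by parts and orthogonality give

$$
p_j'(x)=\int K(x,y)p_j'(y)\,F(dy)=\int K(x,y)p_j(y)Q'(y)\,F(dy).\tag{9}
$$

Adding and subtracting $Q'(x)$ and using (2), we obtain

$$
p_m'=A_{00}p_{m-1}-A_{01}p_m,\qquad p_{m-1}'=(Q'+A_{01})p_{m-1}-A_{11}p_m.
$$

Hence

$$
\varphi'=A_{00}\cos^2\varphi+A_{11}\sin^2\varphi-(A_{01}+Q'/2)\sin2\varphi.\tag{10}
$$

Let $\sigma(t)=\operatorname{sgn}(t)|t|^{\beta-1}$ and $q(\tau,t)=\{\sigma(\tau)-\sigma(t)\}/(\tau-t)$. By regular variation, $zh\bar Q(z\tau,zt)\to q(\tau,t)$ locally uniformly on $\mathbb R^2\setminus\{0\}$.

Definition 2 implies $0\le\bar Q(x,y)\le CQ'(u)/u\le CQ''(u)$, where $u=\max(|x|,|y|)>0$. This bounds $zh\bar Q(z\tau,zt)$ by a fixed polynomial in $t$ when $|t|\ge1$ and $|\tau|\le2$. It also shows that

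$$
\int_{|y|\le\eta z}\bar Q(x,y)\,dy\le CQ'(\eta z)\qquad\text{for }|x|\le\eta z.
$$

By the last assertion of Theorem 2, the region $|x|,|y|\le\eta z$ therefore contributes at most $C\eta^{\beta-1}+o(1)$ to $hA_{jk}$, for small $\eta$.

Apply (7) with a continuous cutoff near the origin, and let $\eta\to0$. Uniformly for $|\tau|\le2$, both $hA_{00}(z\tau)$ and $hA_{11}(z\tau)$ tend to the positive continuous function

$$
\Lambda(\tau):=\tfrac12\int q(\tau,t)\,\rho(dt).
$$

In the same way,

$$
h(A_{01}+Q'/2)(z\tau)\to\tfrac12\int tq(\tau,t)\,\rho(dt)+\tfrac12\sigma(\tau)=\tau\Lambda(\tau),
$$

where the equality holds because $\int\sigma\,d\rho=0$. Substitution in (10) proves (8). Finally, symmetrizing in $t$ and integrating by parts,

$$
\Lambda(1)=\frac1\pi\int_0^{\pi/2}\frac{1-\sin^\beta\theta}{\cos^2\theta}\,d\theta=\frac\beta\pi\int_0^{\pi/2}\sin^\beta\theta\,d\theta=\frac1{2\kappa}.\qquad∎
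$$

**Lemma 5** *Fix $r\in(-1,1)$. As $m\to\infty$, the measures $\nu_r$ satisfy (a) and (b) of Lemma 3, and*

$$
\frac{z_{m-1}-z}{h}\to-2\kappa,\qquad
\frac{\xi_m-z}{h}\to\frac{2\kappa r}{1-r},\qquad
\frac{-\xi_1-z}{h}\to-\frac{2\kappa r}{1+r}.\tag{11}
$$

**Proof.** We have $h/z\to0$. By (8) and Gronwall's inequality, $\varphi(z+hu)$ converges, locally uniformly in $u$, to the solution of

$$
2\kappa\varphi_\infty'=1-\sin2\varphi_\infty,\qquad \varphi_\infty(0)=0.
$$

This solution increases strictly from $-3\pi/4$ to $\pi/4$, and $\tan\varphi_\infty(u)=u/(u+2\kappa)$.

Now $\varphi(z_{m-1})=-\pi/2$ and $\varphi(\xi_m)=\arctan r$, which gives the first two limits. The value $\varphi(\xi_{m-1})=\arctan r-\pi$ is less than $-3\pi/4$, so $(z-\xi_{m-1})/h\to\infty$. Reflection in the origin maps $\nu_r$ to $\nu_{-r}$ and gives the corresponding statements at the left end. This proves (11) and (b).

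At every node, $|\xi_i|/z\le1+o(1)$ and $|\sin2\varphi(\xi_i)|=2|r|/(1+r^2)<1$. By (8), $h\varphi'(\xi_i)$ lies between two positive constants, so the $W_i$ are comparable by (3). Also $\varphi'\le C/h$ on $[-2z,2z]$, and $\varphi$ increases by $\pi$ between consecutive nodes. This proves (a). ∎

## 4 The sample size at which the support reaches the true moments

For a Freud law put

$$
\zeta_s=z_m\ \text{ if } s=2m-1,\qquad \zeta_s=\tfrac12(z_{m-1}+z_m)\ \text{ if } s=2m-2 .
$$

**Theorem 3** *Let $F$ be a Freud law. As $s\to\infty$, $P(N_s=N_s^*)\to1$, and*

$$
\bar F(\zeta_s)\,N_s\ \Rightarrow\
\begin{cases}\max(E_1,E_2), & s\text{ odd},\\[3pt]
\sqrt{E_1E_2}\,\exp\sqrt{\kappa^2+\tfrac14\log^2(E_1/E_2)}, & s\text{ even},\end{cases}
$$

*where $E_1,E_2$ are independent standard exponentials. In particular $s^{-1}\log N_s\to\kappa$ in probability.*

**Proof.** Fix the parity of $s$, and let $z=z_m$ and $h=1/Q'(z)$. Put

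$$
n(t)=\lfloor t/\bar F(\zeta_s)\rfloor,\qquad U_n=(Y_{(n)}-\zeta_s)/h,\qquad V_n=(-Y_{(1)}-\zeta_s)/h.
$$

By (5), (11) and the asymptotic independence of the two extremes, for each $t>0$,

$$
(U_{n(t)},V_{n(t)})\Rightarrow\big(\log(t/E_1),\ \log(t/E_2)\big).\tag{12}
$$

Let $\mathcal A=\{U>0,V>0\}$ for odd $s$, and $\mathcal A=\{U>0,V>0,UV>\kappa^2\}$ for even $s$. Fix $t_0>0$ and a compact set $\mathcal K$ disjoint from $\partial\mathcal A$. We claim that, with probability tending to one,

$$
N_s\le n\iff N_s^*\le n\iff(U_n,V_n)\in\mathcal A\tag{13}
$$

holds simultaneously for all $n\ge n(t_0)$ such that $(U_n,V_n)\in\mathcal K$.

Let $\mathcal X$ consist of the first $n(t_0)$ observations. By (5), $n(t_0)hf(z)\ge c$. By convexity, for $|x|\le z$,

$$
Q(z)-Q(x)\ge(z-|x|)\frac{Q(z)-Q(0)}z\ge c\,\frac{z-|x|}h .
$$

Also $f(x)\ge cf(z)$ when $|x|\le z+O(h)$. Together with (11), these bounds give condition (c) of Lemma 3 for $\nu_r$, for each fixed $|r|<1$. Conditions (a) and (b) hold by Lemma 5.

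If $s$ is odd, the extreme nodes of $\nu_0$ are $\pm\zeta_s$, and the claim follows at once from Lemmas 1 and 3.

If $s$ is even, put $\lambda=(1+r)/(1-r)$, which ranges over $(0,\infty)$. By (11), the extreme nodes of $\nu_r$ satisfy

$$
(\xi_m-\zeta_s)/h\to\kappa\lambda,\qquad(-\xi_1-\zeta_s)/h\to\kappa/\lambda.
$$

The set $\mathcal A$ is the union of the quadrants $\{U>\kappa\lambda,\,V>\kappa/\lambda\}$. On a compact subset of such a quadrant, Lemma 3 with $u=Y_{(1)}$ and $v=Y_{(n)}$ gives $N_s\le n$. The exterior of $\mathcal A$ is the union of the opposite quadrants $\{U<\kappa\lambda,\,V<\kappa/\lambda\}$. On a compact subset of one of these, Lemma 1 gives $N_s^*>n$ for large $s$. Finitely many compact subsets of the two kinds cover $\mathcal K$, which proves the claim.

The limit in (12) gives no mass to $\partial\mathcal A$. Hence $P(N_s\le n(t))$ and $P(N_s^*\le n(t))$ both tend to

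$$
P\{(\log(t/E_1),\log(t/E_2))\in\mathcal A\}.
$$

Solving the defining inequalities of $\mathcal A$ for $\log t$ gives the stated limit laws. The growth rate follows from (5) and (6).

It remains to prove equality of the two times. Given $\varepsilon>0$, choose $t_0<t_1$ such that $n(t_0)<N_s^*\le n(t_1)$ with probability at least $1-\varepsilon$ for large $s$. Cover $[t_0,t_1]$ by a geometric grid of ratio $1+\eta$.

The events that $Y_i$ is a new minimum or maximum are independent, with probabilities $2/i$ for $i\ge2$. A given cell of the grid thus contains two of them with probability $O(\eta^2)$, and there are $O(1/\eta)$ cells. So, outside an event of probability $O(\eta)$, every pair $(U_n,V_n)$ with $n(t_0)\le n\le n(t_1)$ equals the pair at some grid point.

By (12), $\mathcal K$ can be chosen to contain these finitely many pairs with probability at least $1-\varepsilon$. Then (13) at $n=N_s^*$ gives $N_s=N_s^*$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

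The effect of parity comes from Theorem 1. For odd $s$ the Gaussian formula prescribes both ends of the range. For even $s$ there is a one-parameter family of formulae, and a surplus at one end can make up for a deficit at the other.

For the exponential law only one end matters. Let $L_k^{(\alpha)}$ denote the Laguerre polynomials.

**Theorem 4** *Let $F$ be the standard exponential law. Let $\zeta_s$ be the largest zero of $L^{(0)}_{(s+1)/2}$ for odd $s$, and of $L^{(1)}_{s/2}$ for even $s$. Let $J_s=\min\{n:Y_n\ge\zeta_s\}$. As $s\to\infty$,*

$$
P(N_s=N_s^*=J_s)\to1\qquad\text{and}\qquad e^{-\zeta_s}N_s\Rightarrow E_1 .
$$

**Proof.** Attach a fair random sign to $\sqrt{Y_1}$ to obtain the law $\tilde F$ with density $|x|e^{-x^2}$. A set $B\subset[0,\infty)$ carries the first $s$ moments of $F$ if and only if $\pm\sqrt B$ carries the first $2s+1$ moments of $\tilde F$.

In this proof the notation of Section 2 refers to $\tilde F$, with $m=s+1$. The orthogonal polynomials are multiples of $L_k^{(0)}(x^2)$ and $xL_k^{(1)}(x^2)$. Thus $b_m^2=\lceil m/2\rceil$, and $z=z_m$ satisfies $z^2=\zeta_s\sim2m$. Lemma 1 gives $J_s\le N_s^*\le N_s$.

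We check the hypotheses of Lemma 3 for $\nu_0$, with $h=1/(2z)$ and $\mathcal X=\{\pm\sqrt{Y_i}:i\le t_0e^{\zeta_s}\}$.

Formula (9) holds with $Q'(y)=2y-1/y$. If $j$ is odd, $p_j(y)/y$ is a polynomial, and the term $-1/y$ contributes $-p_j(x)/x$. If $j$ is even it contributes nothing: the part $K(x,0)$ of $K(x,y)$ gives zero by symmetry, and the rest gives zero by orthogonality. So (10) is replaced by

$$
\varphi'(x)=2b_m-\Big(x-\frac{(-1)^m}{2x}\Big)\sin2\varphi(x).\tag{14}
$$

It follows that $\varphi'=2b_m$ at every nonzero node, and that $\varphi'(0)=b_m$ if $0$ is a node. By (3), the $W_i$ are comparable.

The reciprocals of the zeros of $L_k^{(\alpha)}$ sum to $k/(\alpha+1)$, so every nonzero node has modulus at least $m^{-1/2}$. For $m^{-1/2}\le|x|\le z$, (14) gives $\varphi'\le C/h$. This proves (a).

For $x=z+O(h)$, (14) reads $h\varphi'=\frac12(1-\sin2\varphi)+o(1)$. Then (b) follows as in Lemma 5.

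Let $I$ be an interval as in (c). On $I$ we have $z^2-x^2\ge d/2$. If $I\subset\{|x|\ge z/2\}$, then $\int_I|x|\,dx\ge\ell/4$. Otherwise $d+1\ge z^2$ and $\int_I|x|\,dx\ge\ell^2h^2/4$. In both cases

$$
e^{\zeta_s}\tilde F(I)\ge\frac{\ell^2e^{d/2}}{16(d+1)},
$$

which implies (c).

Finally, $J_s$ is geometric with mean $e^{\zeta_s}$. The overshoot $Y_{J_s}-\zeta_s$ is standard exponential, so $(\sqrt{Y_{J_s}}-z)/h$ has a standard exponential limit. Apply Lemma 3 with $v=-u=\sqrt{Y_{J_s}}$, and let $t_0\to0$ and $L\to\infty$. This gives $P(N_s\le J_s)\to1$. ∎

The normalizations can be made explicit. The largest zero of $L_k^{(\alpha)}$ is $v-c_0v^{1/3}+O(v^{-1/3})$, where $v=4k+2\alpha+2$ (Gatteschi, 2002). For the exponential law this gives

$$
\zeta_s=2s+4-c_0(2s)^{1/3}+o(1).
$$

For the normal law, the cases $\alpha=\pm\frac12$ and (11) give $\zeta_s^2/2=s+2-c_0s^{1/3}+o(1)$, and (1) follows.

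By inversion, the largest number of true moments within reach of $n$ observations is

$$
\max\{s:N_s\le n\}=
\begin{cases}\log n+c_0(\log n)^{1/3}-\frac12\log\log n+O_P(1)&\text{(normal)},\\[2pt]
\frac12\log n+\frac12c_0(\log n)^{1/3}+O_P(1)&\text{(exponential)}.\end{cases}
$$

None of these sample sizes is affected by a change of location or scale.

## 5 Asymptotic coverage of the exact HPD regions

Fix $0<\gamma<1$, let $1\le s<n$, and let $M$ be the BB density of the first $s$ moments. The HPD region is $\mathcal H=\{M\ge k_\gamma\}$, where $k_\gamma>0$ is the largest level for which this set has BB probability at least $\gamma$. It is equivariant under invertible affine maps, so the knots may be standardized.

Part (i) of the next lemma uses exponential tilting in the manner of Barvinok and Hartigan (2010). Part (ii) is a standard type of estimate for log-concave densities. Let $\phi_s$ be the standard normal density on $\mathbb R^s$.

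**Lemma 6** *Let $\mathbf v_1,\ldots,\mathbf v_n\in\mathbb R^s$ satisfy $\sum\mathbf v_j=0$ and $\sum\mathbf v_j\mathbf v_j'=I$. Let $g$ be the density of $X=n\sum\Pi_j\mathbf v_j$.*

*(i) If $s=O(\log n)$ and $\max|\mathbf v_j|\le n^{-c}$, then $g(x)/\phi_s(x)\to1$ uniformly for $|x|\le\log n$.*

*(ii) In every case the HPD region of $g$ lies in $\{|x|\le C_\gamma s\}$, where $C_\gamma$ depends only on $\gamma$.*

**Proof.** (i) Let $d=s+1$ and $\mathbf u_j=(\mathbf v_j,n^{-1/2})\in\mathbb R^d$. Then $\sum\mathbf u_j\mathbf u_j'=I$ and $\delta:=\max|\mathbf u_j|=O(n^{-c})$.

Let $Z=\sum(E_j-1)\mathbf u_j$, with independent standard exponentials $E_j$. Given $Z_d=0$, the first $s$ coordinates of $Z$ are distributed as $X$. The density of $Z_d$ at zero tends to $(2\pi)^{-1/2}$. It therefore suffices to show that $g_Z(y)/\phi_d(y)\to1$ uniformly for $|y|\le\log n$. By Laplace inversion,

$$
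g_Z(y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-(y+\mathrm it)\cdot y}\prod_j\frac{e^{-\alpha_j}}{1-\alpha_j}\,dt,\qquad\alpha_j=\mathbf u_j\cdot(y+\mathrm it).
$$

Let $R=\log^2n$. For $|t|\le R$ we have $\sum|\alpha_j|^3\le C\delta R^3\to0$. The integrand there is $(1+o(1))\exp(-|y|^2/2-|t|^2/2)$, and this range contributes $(1+o(1))\phi_d(y)$.

For every $t$, the modulus of the integrand divided by its value at $t=0$ is at most

$$
\prod_j\Big(1+\frac{(\mathbf u_j\cdot t)^2}4\Big)^{-1/2}\le\Big(1+\frac{\delta^2|t|^2}4\Big)^{-1/(2\delta^2)}\le\Big(1+\frac{|t|^2}{8d}\Big)^{-d}.
$$

Both inequalities follow from concavity of $\log(1+u)$, the second because $1/(2\delta^2)\ge d$. The integral of the last expression over $|t|>R$ is at most the volume of the unit ball times $(8d/R)^d$. This tends to zero, and (i) follows.

(ii) The vector $X$ has mean zero and covariance $\frac n{n+1}I$. Its density is log-concave, since $X$ is a linear image of a uniform point of the simplex. Thus $\psi=\log(\max g/g)$ is convex and nonnegative.

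If $x^*$ is a mode, then $\psi((x+x^*)/2)\le\psi(x)/2$, and integration gives $Ee^{\psi(X)/2}\le2^s$. Let $x_0\neq0$ belong to the HPD region. Then $P\{\psi(X)\ge\psi(x_0)\}\ge1-\gamma$, and Markov's inequality gives $\psi(x_0)\le C_\gamma s$.

Take $\lambda=1/(2s)$. The map $x\mapsto(1-\lambda)x+\lambda x_0$ has Jacobian at least $1/2$ and increases $\psi$ by at most $C_\gamma$. With $\theta=x_0/|x_0|$, apply it to the halfspace $\{\theta\cdot x\ge-2\}$, which has probability at least $3/4$. We obtain

$$
P(\theta\cdot X\ge\lambda|x_0|-2)\ge\tfrac38e^{-C_\gamma}.
$$

By Chebyshev's inequality, $\lambda|x_0|$ is bounded in terms of $\gamma$. ∎

For the standard exponential law set $\kappa=2$, in agreement with the growth rate in Theorem 4.

**Theorem 5** *Let $F$ be a Freud law or the standard exponential law, and let $1\le s=s(n)<n$. As $n\to\infty$,*

$$
P(\boldsymbol\mu_0\in\mathcal H)\to
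\begin{cases}\gamma&\text{if }\ \limsup s/\log n<1/(2\kappa),\\
0&\text{if }\ \liminf s/\log n>1/(2\kappa).\end{cases}
$$

**Proof.** For the exponential law take $Q(y)=y$ on $[0,\infty)$. Then (6) holds, since $z_m\sim4m$. The Laguerre recurrence gives the first limit in (7), with the arcsine law on $[0,1]$ in place of $\rho$.

Two further bounds hold for all the laws considered:

$$
\int y^{2l}p_j^2\,dF\le z_{j+l+1}^{2l},\qquad\sup p_j^2f\le Cj^C\quad(j\ge1).\tag{15}
$$

The first follows from Theorem 1 with $r=0$ and $m=j+l+1$. For the exponential law the second is the classical bound $p_j^2f\le1$ (Szegő, 1975, Section 7.21). For a Freud law, integration by parts gives $\|p_j'\|^2=\int Q'p_jp_j'\,dF$, where $\|\cdot\|$ is the norm of $L^2(F)$. Hence $\|p_j'\|\le\|Q'p_j\|$ and

$$
\sup p_j^2f\le\int|(p_j^2f)'|\,dy\le3\|Q'p_j\|.
$$

Since $Q'$ grows polynomially, the first bound in (15) and (6) complete the verification.

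Let $\mathbf p=(p_1,\ldots,p_s)'$. Let $\bar{\mathbf p}$ and $S$ be the sample mean and covariance, with divisor $n$, of the $\mathbf p(Y_i)$. An affine change of coordinates turns $M$ into the density $g$ of Lemma 6 with

$$
\mathbf v_i=(nS)^{-1/2}\{\mathbf p(Y_i)-\bar{\mathbf p}\}.
$$

It sends $\boldsymbol\mu_0$ to a point $x_0$ with $|x_0|^2=D^2:=n\bar{\mathbf p}'S^{-1}\bar{\mathbf p}$.

*Below the threshold.* Choose $\varepsilon,\eta>0$ such that $l=\lfloor\varepsilon\log n\rfloor$ satisfies $2\kappa(s+l+1)\le(1-2\eta)\log n$ for large $n$. Define $y_n>0$ by $Q(y_n)=(1-\eta)\log n$. By (6) and regular variation, $z_{s+l+1}/y_n\le1-c$. So (15) gives

$$
E\big[|\mathbf p(Y_1)|^2;\,|Y_1|>y_n\big]\le n^{-c},\qquad|\mathbf p(Y_1)|^2\le n^{1-c}\ \text{ on }\{|Y_1|\le y_n\}.
$$

Split $\mathbf p$ at $y_n$. Use Chebyshev's inequality for the bounded part and Markov's inequality for the remainder. For a smaller $c$,

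$$
\|S-I\|=O_P(n^{-c}),\qquad\max_i|\mathbf v_i|=O_P(n^{-c}).
$$

Moreover, $\sqrt n\,\bar{\mathbf p}$ differs by $O_P(n^{-c})$ from the normalized sum of the centered bounded parts, whose covariance is $I+O(n^{-c})$.

For independent, identically distributed, standardized vectors $\mathbf w_i$ in $\mathbb R^s$, Bentkus (2003) bounds the error of the normal approximation on convex sets by $400s^{1/4}E|\mathbf w_1|^3/\sqrt n$. For the standardized bounded parts this is $O(s^{5/4}n^{-c})\to0$. Let $G_s$ be the $\chi^2_s$ distribution function. The functions $G_s$, $s\ge1$, are uniformly equicontinuous. It follows that $G_s(D^2)$ is asymptotically uniform on $[0,1]$, and that $D\le\log n$ with probability tending to one.

By Lemma 6(i), the BB probability of $\{g\ge\phi_s(0)e^{-r/2}\}$ is $G_s(r)+o_P(1)$, uniformly in $r$. The HPD region thus corresponds to a value $r_n$ with $G_s(r_n)=\gamma+o_P(1)$. By Lemma 6(i) again, $x_0$ belongs to it exactly when $D^2\le r_n+o_P(1)$. The probability of this event tends to $\gamma$.

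*Above the threshold.* If $s\ge(2/\kappa)\log n$, then $P(N_s\le n)\to0$ by Theorems 3 and 4 and the monotonicity of $N_s$ in $s$. We may therefore assume $s=O(\log n)$. By Lemma 6(ii) it suffices to show that $D\ge n^c$ with probability tending to one.

For a polynomial $q$ of degree at most $s$, with sample mean $\bar q$, the Cauchy–Schwarz inequality gives

$$
\sqrt n\,\Big|\int q\,dF-\bar q\Big|\le D\,\Big(\frac1n\sum_iq(Y_i)^2\Big)^{1/2}.\tag{16}
$$

Fix $\varepsilon>0$ with $s\ge\{1/(2\kappa)+2\varepsilon\}\log n$ for large $n$, and let $\eta>0$ be small. Take even integers

$$
k\sim\frac{(1+\eta)\log n}{2\kappa},\qquad l\sim\varepsilon\log n,
$$

so that $k+l\le s$. Put $z=z_k$ and $q(y)=p_k(y)T_l(y/z)$, where $T_l$ is the Chebyshev polynomial.

By (6), all observations lie in $[-z,z]$ with probability tending to one. On that interval $|q|\le|p_k|$. Hence

$$
\frac1n\sum_iq(Y_i)^2=O_P(1),\qquad\bar q=\int_{|y|\le z}q\,dF+O_P(n^{-1/2}).\tag{17}
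$$

By (7), $\int_{(1-\eta)z}^zp_k^2\,dF\ge c$. So some $x\in[(1-\eta)z,z]$ has $p_k(x)^2\ge c/\bar F((1-\eta)z)$. Every zero of $p_k$ is at least as far from any $y\ge(1+\eta)z$ as it is from $x$. For such $y$, therefore, $p_k(y)\ge|p_k(x)|$. Also $T_l(y/z)\ge\frac12e^{l\sqrt\eta}$ there.

Since $q\ge0$ on the part of the support of $F$ outside $[-z,z]$,

$$
\sqrt n\int_{|y|>z}q\,dF\ \ge\ c\sqrt n\,\frac{\bar F((1+\eta)z)}{\bar F((1-\eta)z)^{1/2}}\,e^{l\sqrt\eta}\ \ge\ n^{\varepsilon\sqrt\eta-C\eta+o(1)}.
$$

The last step uses (6) and the regular variation of $-\log\bar F\sim Q$, and $C$ does not depend on $\eta$. For small $\eta$ the exponent is positive. Together with (16) and (17), this gives $D\ge n^c$ with probability tending to one. ∎

Below the threshold, Lemma 6(i) also shows that the standardized B-spline approaches the normal density in total variation, in probability. For these laws this extends the normal approximation of Gasparini (1994, Theorem 5) to a growing number of moments. When $s/\log n$ has a limit strictly between $1/(2\kappa)$ and $1/\kappa$, with probability tending to one the true moments belong to the support of the B-spline but not to its HPD region of any fixed level. The boundary case $s\sim\log n/(2\kappa)$ is not treated here, nor are asymmetric laws other than the exponential.
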